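# A Linear Equation and Potential Reduction Method for Quadratic Programming with Box Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the complexity bounds stated by Wei for finding an $\epsilon$-minimum or $\epsilon$-KKT solution of a possibly nonconvex quadratic program with box constraints. Each iteration of our algorithm takes a nonzero solution of $n$ homogeneous linear equations in $n+1$ unknowns. With accuracy measured against the range of the objective, an $\epsilon$-KKT solution is obtained in at most $\lceil 85n/\epsilon\rceil$ iterations and $O(n^4/\epsilon)$ exact arithmetic operations. This step replaces Wei's splitting step, which, as an example shows, does not attain the stated bounds for every regular splitting.

*Key words:* Quadratic programming, Box constraints, Approximate KKT solution, Potential reduction, Complexity analysis.

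## 1. Introduction

The problem studied here is

$$QPB:\qquad \min\ q(x)=\tfrac12x^THx+c^Tx\quad\text{s.t. } x\in\Omega=[0,1]^n,$$

where $H\in\mathbb R^{n\times n}$ is any symmetric matrix and $c\in\mathbb R^n$. It includes bounded least squares and is a common subproblem in nonlinear programming. Its global solution is NP-hard, and computing a KKT point to high precision is CLS-complete [3]. One therefore looks for approximate KKT points at a cost polynomial in $n$ and $1/\epsilon$.

Ye [11] lowered the dependence on the accuracy from $1/\epsilon^2$ to $1/\epsilon$, up to logarithmic factors, by potential reduction. Wei [10] combined potential reduction with a regular splitting of $H$. The main result of that paper (Theorems 3.4 and 4.4) states that an $\epsilon$-minimum or an $\epsilon$-KKT solution of QPB is generated in

$$O\Big(\frac{n^2}{\epsilon}\log\frac1\epsilon+n\log(1+\sqrt{2n})\Big)\tag{1.1}$$

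iterations and

$$O\Big(n^2\big(n+\log n+\log\tfrac1\epsilon\big)\big(\tfrac n\epsilon\log\tfrac1\epsilon+\log n\big)\Big)\tag{1.2}$$

arithmetic operations. The simplest earlier analysis of this kind that we know is that of Haeser, Liu and Ye [5, Theorem 5], who obtain $O(1/\epsilon)$ iterations with the ordinary logarithmic barrier. In all three papers a step is the global minimizer of a quadratic function on an ellipsoid. The proofs rest on the optimality conditions of that subproblem, and an operation count requires a further analysis of a search for its multiplier.

We remove the subproblem. Our step is the solution of a regularized Newton equation, taken up to scale and sign. Two short calculations show that it either reduces a potential function or gives an approximate KKT point, even when the matrix is indefinite or singular. No eigenvalue, definiteness test, line search or bisection is used, and no bound on the optimal value is computed. The result is always an $\epsilon$-KKT solution, in $O(n/\epsilon)$ iterations and $O(n^4/\epsilon)$ operations, which implies (1.1) and (1.2).

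We prove these bounds for every instance of QPB, but for our algorithm rather than Wei's. The assertion that Wei's algorithm attains them for an arbitrary regular splitting is false; Section 4 gives a counterexample. As in [10], we count exact operations on real numbers and consider first-order conditions only. The papers [5, 11] also treat general linear constraints and second-order conditions.

Several ingredients are borrowed. The alternative between potential reduction and approximate stationarity comes from [5, 11], and the estimate of the barrier goes back to Karmarkar [7]. O'Neill and Wright [8] use scaled, regularized Newton steps for the barrier, cut off in the maximum norm. He and Zhang [6] separate long from short regularized Newton steps. Both of these methods detect negative curvature and treat it separately. Following the Newton direction up to sign is an idea of Branin [1] and Smale [9], and reversing an uphill Newton direction is an old practical device. Successive reduction of the barrier weight is classical [4]; see [2] for its complexity in nonconvex problems. Our contribution is the observation that the choice of sign alone handles the nonconvexity of QPB, together with a count of iterations that requires no estimate of the range of $q$.

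## 2. Linear equation and potential reduction algorithm

Let $e$ be the vector of ones. For $x\in\Omega$ write $s=e-x$ and $g(x)=Hx+c$. Let $\Omega^0=(0,1)^n$ and $x^0=\frac12e$. Denote the minimum and maximum of $q$ on $\Omega$ by $l_e$ and $u_e$, and put $R=u_e-l_e$. These three numbers are not used by the algorithm. The norm $\|\cdot\|$ is Euclidean.

**Definition 1.** Let $\epsilon\in(0,1)$. A point $x\in\Omega$ is an *$\epsilon$-minimum solution* if $q(x)-l_e\le\epsilon R$. It is an *$\epsilon$-KKT solution* if there are $y,z\ge0$ with

$$g(x)=y-z,\qquad x^Ty+s^Tz\le\epsilon R.\tag{2.1}$$

In [10] the equation is printed as $g(x)+y-z=0$, which gives the condition for $-q$. Since $q$ and $-q$ have the same $R$, our results applied to $-q$ cover that reading too.

The best choice of $y$ and $z$ in (2.1) is the positive and negative parts of $g(x)$. Hence $x$ is an $\epsilon$-KKT solution exactly when $G(x)\le\epsilon R$, where

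$$G(x)=\sum_{i=1}^n\max\{x_ig_i(x),\,-s_ig_i(x)\}$$

is the usual Frank–Wolfe gap.

**Proposition 1.** $G(x^0)\le R/2$.

*Proof.* Put $v_i=\frac12\operatorname{sign}g_i(x^0)$. Then $x^0\pm v\in\Omega$, and

$$2G(x^0)=2g(x^0)^Tv=q(x^0+v)-q(x^0-v)\le R.\qquad\square$$

For $x\in\Omega^0$ and $t>0$, define the potential function

$$F(x,t)=t\,(q(x)-u_e)-\sum_{i=1}^n\log(4x_is_i).$$

Because $l_e\le q(x)\le u_e$ and $4x_is_i\le1$, with equality in the latter at $x^0$,

$$F(x^0,t)\le0,\qquad F(x,t)\ge-tR,\qquad F(x,2t)\le F(x,t).\tag{2.2}$$

To define the step at $(x,t)$, set

$$D=\operatorname{diag}(x_1s_1,\dots,x_ns_n),\qquad M=tDHD+4I,\qquad b=tDg(x)+x-s.$$

We look for $d\in\mathbb R^n$ and $\tau\in\mathbb R$ such that

$$Md+\tau b=0,\qquad \max\{4\|d\|_\infty,|\tau|\}=1,\qquad b^Td\le0.\tag{2.3}$$

Such a pair always exists. The linear system has more unknowns than equations, so it has a nonzero solution. Scaling this solution gives the second condition, and changing its sign if necessary gives the third.

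If $\|h\|_\infty\le\frac14$, then the point $x'=x+Dh$ and its slack $s'=e-x'$ satisfy

$$x_i'=x_i(1+s_ih_i),\qquad s_i'=s_i(1-x_ih_i).\tag{2.4}$$

Thus $x'\in\Omega^0$, and the following algorithm is well defined.

**Algorithm L.**

If $\epsilon\ge\frac12$ or $G(x^0)=0$, return $x^0$. Otherwise set $x:=x^0$, $\bar x:=x^0$ and $t:=1/G(x^0)$. Perform the following iteration $\lceil85n/\epsilon\rceil$ times, and return $\bar x$.

(i) Find $(d,\tau)$ satisfying (2.3) at the current $(x,t)$.

(ii) If $\|d\|_\infty=\frac14$, set $x:=x+Dd$.

(iii) Otherwise $|\tau|=1$; set $\bar x:=x+\tau Dd$ and $t:=2t$, leaving $x$ unchanged.

## 3. Complexity analysis of the algorithm

There is one lemma for each of steps (ii) and (iii). In both, $x\in\Omega^0$, $t>0$, and $(d,\tau)$ satisfies (2.3).

**Lemma 3.1.** $F(x+Dd,t)-F(x,t)\le-\|d\|^2$.

*Proof.* For $|v|\le\frac14$ we have $-\log(1+v)\le-v+v^2$. Indeed, $\log(1+v)-v+v^2$ vanishes at $0$, and its derivative $v(1+2v)/(1+v)$ has the sign of $v$. Using this inequality, (2.4) and $x_i^2+s_i^2\le1$, we get

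$$
\begin{aligned}
F(x+Dd,t)-F(x,t)
&=t\,g(x)^TDd+\tfrac t2d^TDHDd-\sum_{i=1}^n\big[\log(1+s_id_i)+\log(1-x_id_i)\big]\\
&\le t\,g(x)^TDd+\tfrac t2d^TDHDd+(x-s)^Td+\|d\|^2\\
&=b^Td+\tfrac12d^TMd-\|d\|^2\\
&=(1-\tfrac\tau2)\,b^Td-\|d\|^2.
\end{aligned}
$$

The first term in the last line is nonpositive, since $\tau\le1$ and $b^Td\le0$. $\square$

**Lemma 3.2.** If $|\tau|=1$, then $G(x+\tau Dd)\le\dfrac{5n}{2t}$.

*Proof.* Put $h=\tau d$, $x'=x+Dh$ and $g'=g(x')$. Then $Mh=-b$, so

$$tDg'=tDg(x)+tDHDh=s-x-4h.$$

Since $|4h_i|\le1=x_i+s_i$, it follows that

$$-2x_i\le t\,x_is_ig_i'\le2s_i.$$

Hence $x_ig_i'\le2/t$ and $-s_ig_i'\le2/t$. By (2.4), the ratios $x_i'/x_i$ and $s_i'/s_i$ lie in $(0,\frac54]$. Each of the $n$ terms of $G(x')$ is therefore at most $5/(2t)$. $\square$

**Theorem 3.3.** For every symmetric $H$, every $c$ and every $\epsilon\in(0,1)$, Algorithm L returns an $\epsilon$-KKT solution of QPB in at most $\lceil85n/\epsilon\rceil$ iterations.

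*Proof.* If the algorithm returns $x^0$ at once, then $G(x^0)\le\epsilon R$, either trivially or by Proposition 1. Otherwise, the inequality

$$G(\bar x)\le 5n/t\tag{3.1}$$

holds at the start. Step (ii) changes neither side, and step (iii) preserves it by Lemma 3.2.

Suppose that $m$ of the first $k\ge1$ iterations use step (ii) and $j=k-m$ use step (iii). Let $(x,t)$ be the resulting pair. Each step (ii) lowers $F$ by at least $\frac1{16}$, by Lemma 3.1. By (2.2), $F$ is initially nonpositive and step (iii) does not raise it. Thus

$$-tR\le F(x,t)\le-m/16,$$

so $m\le16tR$. Also $j\le2^j=t\,G(x^0)\le tR$ by Proposition 1. Adding these bounds gives $k\le17tR$, and (3.1) yields

$$G(\bar x)\le\frac{85n}{k}\,R.$$

For $k=\lceil85n/\epsilon\rceil$ this is at most $\epsilon R$. $\square$

## 4. Solving the linear subproblem

Forming $M$ and $b$ takes $O(n^2)$ operations. Gaussian elimination brings the $n\times(n+1)$ matrix $[M\ \ b]$ to echelon form with at most $n$ pivots, each costing $O(n^2)$ operations. At least one unknown is free. Set it to one, set any other free unknowns to zero, and back-substitute. Together with the scaling and the choice of sign in (2.3), this takes another $O(n^2)$ operations. An iteration therefore costs $O(n^3)$, using only the four arithmetic operations and comparisons.

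**Theorem 4.1.** For every symmetric $H$, every $c$ and every $\epsilon\in(0,1)$, an $\epsilon$-KKT solution of QPB and its multipliers are obtained from Algorithm L in $O(n/\epsilon)$ iterations and $O(n^4/\epsilon)$ exact arithmetic operations. In particular, the bounds (1.1) and (1.2) hold.

*Proof.* The multipliers are the positive and negative parts of the gradient at the returned point, and they cost $O(n^2)$ operations. The first assertion now follows from Theorem 3.3 and the count above.

If $\epsilon<\frac12$, the expressions in (1.1) and (1.2) are at least $(n^2/\epsilon)\log2$ and $(n^4/\epsilon)\log2$, respectively, so both bounds hold. If $\epsilon\ge\frac12$, there are no iterations and the total work is $O(n^2)$. $\square$

The comparison does not depend on our iterations being more expensive than those of [10]. If every pivot is counted as an iteration, there are $O(n^2/\epsilon)$ iterations of cost $O(n^2)$ each. This is within both (1.1) and the cost per iteration in [10, Theorem 4.3].

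**Remark (regular splittings).** This remark is not used in the proofs above. In [10], $H=H_1+H_2$ is any splitting with $H_1-H_2$ positive definite. Starting from $x^0$, each step $\delta$ solves

$$\min\ \tfrac12\delta^TH_1\delta+\bar c^{\,T}\delta\quad\text{s.t. }\ \|X^{-1}\delta\|^2+\|S^{-1}\delta\|^2\le\tfrac1{16},$$

where $X=\operatorname{diag}(x)$, $S=\operatorname{diag}(s)$ and

$$\bar c=g(x)-\frac{q(x)-w}{n+\rho}\,(X^{-1}-S^{-1})e.$$

The constants $w$ and $\rho$ do not depend on the splitting. That algorithm stops and reports an $\epsilon$-KKT solution when the multiplier of the constraint is small, in particular when it is zero.

Take $n=2$, $q(x)=x_1+x_2$, $H_1=-H_2=\kappa I$ with $\kappa>0$, and $\epsilon<\frac14$. Then $l_e=0$ and $R=2$. The gap is $x_1+x_2$, or $s_1+s_2$ under the printed sign convention. In either case the square $Q=[\frac14,\frac34]^2$ contains no $\epsilon$-minimum solution and no $\epsilon$-KKT solution.

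For $\kappa=20$, the first step is $\delta=-e/20$, with constraint value $\frac1{25}<\frac1{16}$. The multiplier is zero, and the algorithm stops with both $x^0$ and $x^0+\delta$ in $Q$. The cause is that the multipliers in [10, Lemma 3.3] are constructed from $H_1x^{k+1}+H_2x^k+c$ instead of the gradient $Hx^{k+1}+c$.

A different stopping rule would not help. Comparison with $\delta=0$ gives $\|\delta\|\le2\|\bar c\|/\kappa$, and $\bar c$ is bounded on $Q$ independently of $\kappa$. So the number of steps needed to leave $Q$ tends to infinity with $\kappa$, while $n$ and $\epsilon$ stay fixed.

The iteration bound does hold for every regular splitting once its step is safeguarded. In each iteration of Algorithm L, try the splitting step first and accept it if it lowers $F$ by at least $\frac1{16}$; the unknown $u_e$ cancels in this test. Otherwise carry out (i)–(iii). The proof of Theorem 3.3 applies with accepted steps counted as steps (ii).
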